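# Lipschitz decoding of expander codes over the reals

Claude

*Autonomous unpublished manuscript*

***Abstract*— A decoder for a subspace of $\mathbb R^N$ removes up to $k$ errors of arbitrary size from its vectors. We ask whether a decoder can be Lipschitz on all of $\mathbb R^N$, with a constant independent of $N$. For the $\ell_1$ norm, at constant rate and with a constant fraction of errors, we prove that this is impossible for a random subspace. It is also impossible for every subspace if the output must be a codeword.**

**Nevertheless, for fixed $1\le p<2$ and $\varepsilon>0$ we construct expander codes with decoders that are $(1+\varepsilon)$-Lipschitz in $\ell_p$. The codimension is $O(k\log^2(N/k))$ for $p=1$. It is $O(k(N/k)^{2-2/p})$ for $1<p<2$, which is optimal. An explicit version corrects a constant fraction of errors at any fixed rate below one, and for $p=1$ it decodes in $N^{1+o(1)}$ operations.**

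## I. Introduction

In error-correction over the reals, a codeword $c$ from a subspace $X\subseteq\mathbb R^N$ is received as $c+f$, where $f$ has a few huge entries and many small ones. Let $\sigma_k(f)$ be $f$ with all but its $k$ largest entries in absolute value set to zero. The usual requirement on a decoder $\mathcal A$ is

$$\|\mathcal A(c+f)-c\|_p\le K\,\|f-\sigma_k(f)\|_p .\tag{1}$$

Guruswami, Lee and Wigderson [9] obtained (1), with $p=1$ and $k=\Omega(N)$, for Tanner codes on $d$-regular expanders. Their decoder alternates rounds of local $\ell_1$-minimization and loses a constant factor in each round, so $K=2^{O(\log_d N)}$. Its output need not be a codeword. Other expander constructions achieve (1) for $p=1$ with $K=1+\varepsilon$ [1], [10]. For $1<p<2$, Cohen, Dahmen and DeVore [4] achieve a constant $K$ with codimension $O(k(N/k)^{2-2/p}\log(N/k))$.

The bound (1) compares two inputs, one of which has an exactly sparse error. It allows two nearly identical noisy inputs to be decoded as far apart as the noise itself. We ask instead for a decoder that removes $k$-sparse errors exactly and satisfies

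$$\|\mathcal A(y)-\mathcal A(y')\|_p\le K\,\|y-y'\|_p\qquad\text{for all }y,y'\in\mathbb R^N .\tag{2}$$

Taking $y'=c+\sigma_k(f)$ shows that (2) implies (1).

The closest earlier work is by Cohen, DeVore, Petrova and Wojtaszczyk [5], who obtain Lipschitz decoders in $\ell_2$ from Kirszbraun's extension theorem. Passing to $\ell_1$ by comparing norms costs a factor $\sqrt N$. The recent extension theorem for maps into $\ell_1$ [15] needs a Hilbertian domain and does not apply here. Lipschitz continuity has also been studied for combinatorial optimization algorithms [12], [19]. We know of no earlier dimension-free bound in (2) for $p<2$ when $k=\Omega(N)$ and the rate is constant.

The standard tools cannot give such a bound in $\ell_1$. In this regime we show that every decoder for a random subspace has $K=\Omega(\sqrt N)$. We also show that a decoder which always outputs a codeword has $K=\Omega((\log N)^{1/3})$, whatever the subspace. This rules out $\ell_1$-minimization, and it shows that leaving the code, as the decoder of [9] may do, is necessary for (2).

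Our main result is that (2) holds with $K=1+\varepsilon$ for suitable expander codes, for every $1\le p<2$. For $1<p<2$ this costs only a constant factor in codimension over the weaker guarantee (1). For the Tanner codes of [9], with a suitable local subspace and degree at least a fixed power of $\log N$, the factor $2^{O(\log_dN)}$ becomes $1+\varepsilon+o(1)$.

The main step is a local decoder that corrects one error and is almost nonexpansive. Lipschitz constants multiply under composition, so after this step correctness only has to be checked for exactly sparse errors. The surrounding architecture is borrowed:

- Local decoding on an expander comes from [17], [18], [20].
- Combining many estimates of a coordinate by an order statistic is as in [2].
- Rounds with fresh checks, shrinking sparsity and summable losses are as in [8].
- Incoherent matrices are used as in [6], [14].

Three limitations remain. For $p=1$ our codimension exceeds the known lower bound by a factor $\log(N/k)$. We do not get a dimension-free constant for Tanner codes of constant degree. In compressed sensing, our Lipschitz bound concerns perturbations of the signal, and not noise added to the measurements.

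## II. Lipschitz decoders from expander codes

Logarithms are to base 2. We write $s$ for the exponent dual to $p$, so $2/s=2-2/p$, with $1/s=0$ when $p=1$.

*Definition 1 (Decoder):* A *$k$-decoder* for a subspace $X\subseteq\mathbb R^N$ is a map $\mathcal A:\mathbb R^N\to\mathbb R^N$ with $\mathcal A(c+e)=c$ whenever $c\in X$ and $e$ is $k$-sparse. The least $K$ in (2) is denoted $\mathrm{Lip}_p(\mathcal A)$. A map $F$ is *$X$-equivariant* if $F(y+c)=F(y)+c$ for all $y\in\mathbb R^N$ and $c\in X$.

An $X$-equivariant map that vanishes on $k$-sparse vectors is a $k$-decoder for $X$ and for every subspace of $X$.

*Theorem 1 (Main):* Let $1\le p<2$, $0<\varepsilon\le1$ and $1\le k\le N/2$. There is a subspace $X\subseteq\mathbb R^N$ of codimension $m$ with an $X$-equivariant $k$-decoder $\mathcal A$ such that $\mathrm{Lip}_p(\mathcal A)\le1+\varepsilon$ and

(a) $m\le C\varepsilon^{-6}\,k\log^2(N/k)$ if $p=1$;

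(b) $m\le C_p\,\varepsilon^{-7}\,k(N/k)^{2-2/p}$ if $1<p<2$.

(c) For fixed $p$ and $\varepsilon$, such a pair $X,\mathcal A$ can be constructed in deterministic polynomial time with the weaker bound
$$m\le k(N/k)^{2-2/p}\exp\big(C_{p,\varepsilon}(\log\log(4N/k))^3\big).$$
If $p=1$, this decoder uses $N^{1+o(1)}$ arithmetic operations and comparisons.

Since $2-2/p<1$, part (c) gives explicit codes of any fixed rate $1-\eta$ that correct $\lfloor\beta N\rfloor$ errors, for some $\beta=\beta(p,\varepsilon,\eta)>0$. Theorem 7(a) below shows that (b) is optimal up to the constant, and that Theorem 1 has no high-rate analogue at $p=2$.

The rest of this section builds the decoder and proves Theorem 1.

### A. Correcting one error

Say that a continuous map $F$ has a given finite set of matrices as its *pieces* if, for every $y$, one of these matrices $J$ satisfies $F(y)=Jy$. Two distinct affine functions on a line agree in at most one point. A segment therefore splits into finitely many intervals, on each of which one piece applies. Hence

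$$F(y+z)-F(y)\ \text{ is a convex combination of the vectors } Jz,\ J\text{ a piece.}\tag{3}$$

*Lemma 2:* Let $q\ge1$ be an integer. Let $M$ be a $d\times d$ matrix with zero diagonal and entries of absolute value at most $\mu\le1/(24q^2)$. Then $\ker(I+M)$ has an equivariant 1-decoder $F$ such that, for all $y,z$ and $p\ge1$,

$$\|F(y+z)-F(y)\|_p\le(1+2/q)\|z\|_p+12q\|Mz\|_\infty .\tag{4}$$

*Proof:* For $u\in\mathbb R^d$, let $u^*_n$ be its $n$-th largest absolute value, with $u_n^*=0$ for $n>d$.

We first build a map that erases one spike and is almost nonexpansive. Clipping $u$ at the level $u_2^*$ erases the spike but has Lipschitz constant 2 in $\ell_1$, so we average several levels:

$$\Psi(u)_i=\operatorname{sign}(u_i)\sum_{n=2}^{q+1}\pi_n\min\{|u_i|,u_n^*\},\qquad \pi_n=\frac{1+1/q}{n(n-1)} .$$

The weights $\pi_n$ sum to 1. The map $\Psi$ is continuous and vanishes on 1-sparse vectors.

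If $u_1\ge\dots\ge u_d\ge0$, then $\Psi(u)_i=\sum_n\pi_nu_{\max(i,n)}$, where $u_n=0$ for $n>d$. The matrix of this linear formula is nonnegative, with row sums at most 1. Its first column is zero, and its $j$-th column is the unit vector $e_j$ for $j>q+1$. For $2\le j\le q+1$, the $j$-th column sums to

$$j\pi_j+\sum_{n<j}\pi_n=\Big(1+\frac1q\Big)\Big(\frac1{j-1}+1-\frac1{j-1}\Big)=1+\frac1q .$$

The pieces $J$ of $\Psi$ are the conjugates of this matrix by signed permutations. By Schur's test, $\|J\|_{p\to p}\le1+1/q$. Also, $I-J$ has norm at most 3 and at most $q+1$ nonzero columns. So

$$\|(I-J)v\|_p\le 6q\|v\|_\infty\quad\text{for all }v.\tag{5}$$

Next we need a rough estimate of the spike. Define the continuous map

$$R(u)_i=\operatorname{sign}(u_i)\min\{|u_i|,\ 2(|u_i|-u_2^*)_+\}.$$

Each piece $J'$ of $R$ has at most one nonzero row, of $\ell_1$ norm at most 4. Hence $\|J'v\|_1\le4\|v\|_\infty$.

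Put $W=I+M$ and define

$$u(y)=Wy-M\,R(Wy),\qquad F(y)=y-u(y)+\Psi(u(y)).$$

Since $u(y)$ depends only on $Wy$, the map $F$ is $\ker W$-equivariant. If $y=ae_i$, then $(Wy)_i=a$ and all other entries of $Wy$ are at most $|a|/2$ in absolute value. So $R(Wy)=y$, which gives $u(y)=y$ and $F(y)=0$.

The pieces of $F$ are the matrices $J-(I-J)M(I-J'W)$. We have

$$\|MJ'Wz\|_\infty\le\mu\|J'Wz\|_1\le4\mu\big(\|z\|_p+\|Mz\|_\infty\big).$$

By (5), each piece therefore maps $z$ to a vector of $\ell_p$ norm at most

$$(1+1/q+24q\mu)\|z\|_p+6q(1+4\mu)\|Mz\|_\infty .$$

Now (4) follows from (3). ∎

### B. One round of decoding

*Definition 2 (Layer):* Let $q\ge4$ be an integer. A *$(k,q)$-layer* is a family of nonempty sets $b\subseteq[N]$, called buckets, together with matrices $M_b$ on $\mathbb R^b$. Buckets may repeat, and each coordinate lies in the same number $D$ of them. Each $M_b$ has zero diagonal and entries of absolute value at most $1/(24q^2)$. We require two properties.

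- **(L1)** Every $U\subseteq[N]$ with $|U|\le2k$ meets at least $(1-\frac1{8q})D|U|$ buckets.
- **(L2)** For every $z\in\mathbb R^N$, with $z_b$ its restriction to $b$,
$$\Big(\frac1D\sum_b\|M_bz_b\|_\infty^p\Big)^{1/p}\le\frac{\|z\|_p}{12q^2}.$$

The *subspace* of the layer is $\{x:(I+M_b)x_b=0\text{ for all }b\}$. Its codimension is at most the *cost* $\sum_b\operatorname{rank}(I+M_b)$.

This subspace is a Tanner code whose factor graph is a lossless expander. Let $F_b$ be the decoder of Lemma 2 for $M_b$. One round $F$ of decoding is the following.

> Compute $F_b(y_b)$ for every bucket. This gives $D$ values for each coordinate $i$. Discard the $h=\lfloor D/q\rfloor$ largest and the $h$ smallest, and let $F(y)_i$ be the mean of the rest.

*Lemma 3:* The map $F$ is equivariant for the subspace of the layer, has $\mathrm{Lip}_p(F)\le1+10/q$, and maps $k$-sparse vectors to $\lfloor k/2\rfloor$-sparse vectors.

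*Proof:* Adding a vector $c$ of the subspace shifts all $D$ values at coordinate $i$ by $c_i$. This proves equivariance.

Sorting is nonexpansive in $\ell_p$. So by Jensen's inequality,

$$\|F(y+z)-F(y)\|_p^p\le\frac1{D-2h}\sum_b\|F_b(y_b+z_b)-F_b(y_b)\|_p^p .$$

Apply (4), Minkowski's inequality, (L2) and the identity $\sum_b\|z_b\|_p^p=D\|z\|_p^p$. This gives

$$\mathrm{Lip}_p(F)\le\frac{1+3/q}{1-2/q}\le1+\frac{10}q .$$

Now let $e$ have support $T$ with $|T|\le k$. Call a bucket *bad* if it contains at least two elements of $T$. Every other bucket has $F_b(e_b)=0$. So each coordinate in the support of $F(e)$ lies in more than $D/q$ bad buckets.

Suppose that this support contains a set $T'$ with $k/2<|T'|\le k$, and let $U=T\cup T'$. The number of buckets meeting $U$ falls short of $D|U|$ by

$$\sum_{b:\,b\cap U\ne\emptyset}(|b\cap U|-1)\ \ge\ \frac12\sum_{b\text{ bad}}|b\cap U|\ \ge\ \frac{|T'|D}{2q}\ >\ \frac{kD}{4q}.$$

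By (L1) the shortfall is at most $2kD/(8q)$, a contradiction. ∎

### C. Choosing the buckets and the local subspaces

*Lemma 4:* For $1\le k\le N/2$ and $q\ge4$, there are $(k,q)$-layers of the following costs.

1. $O\big(q^6k(N/k)^{2/s}\log^2(N/k)\big)$, for $1\le p<2$.
2. $O_p\big(q^7k(N/k)^{2/s}\big)$, for $1<p<2$.
3. $k(N/k)^{2/s}\exp\big(O(\log^3(q\log(N/k)))\big)$, for $1\le p<2$, by a deterministic construction.

We use two standard families of matrices $I+M$ of order $d$.

- The Gram matrix of $d$ random normalized sign vectors has rank $O(\mu^{-2}\log 2d)$. By Hoeffding's inequality, its off-diagonal entries are at most $\mu$ in absolute value with positive probability.
- Let $\ell>t$ be a prime with $\ell^{t+1}\ge d$. Take $d$ distinct polynomials of degree at most $t$ over $\mathbb F_\ell$, and the normalized indicator vectors of their graphs in $\mathbb F_\ell^2$. Their Gram matrix has rank at most $\ell^2$ and off-diagonal entries in $[0,t/\ell]$ [6].

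Smaller buckets use principal submatrices. If all buckets have size at most $d$, Hölder's inequality shows that (L2) holds whenever the entries of the $M_b$ are bounded in absolute value by

$$\mu\le 1/(24q^2d^{1/s}).\tag{6}$$

*Proof of part 1:* Let $n_0=90qk$, $g=\lceil\log(16N/k)\rceil$ and $D=8qg$. Take $D$ groups of $n_0$ buckets. Place each coordinate in a uniformly random bucket of each group, independently.

Fix $U$ with $|U|=u\le2k$, and expose its $Du$ choices in turn. Each repeats an earlier bucket with probability at most $u/n_0$. So the probability that some set of size $u$ violates (L1) is at most

$$\binom Nu\binom{Du}{gu}\Big(\frac u{n_0}\Big)^{gu}\le\Big[\frac{eN}u\Big(\frac u{4k}\Big)^g\Big]^u\le\Big[\frac{eN}{2k}\,2^{-g}\Big]^u\le10^{-u}.$$

Thus (L1) holds with probability at least $8/9$.

Split each bucket into as few parts of size at most $d=\lceil N/n_0\rceil$ as possible, and discard empty buckets. This preserves (L1) and leaves $n\le2Dn_0$ buckets. Use random sign vectors with equality in (6). The cost is $O(Dn_0\,q^4d^{2/s}\log2d)$, as claimed. ∎

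*Proof of part 2:* We keep these parameters, and save the logarithms through cancellation among the $D$ buckets that contain a coordinate. Here $2<s<\infty$.

If $d<D^{14s}$, then $N/k\le D^{14s+2}$. Since $D=O(q\log(N/k))$, this forces $\log(N/k)=O_p(\log q)$, and part 1 suffices. So assume $d\ge D^{14s}$.

*A second property of the buckets.* Put $\zeta=D^{-s}$ and $a=\lceil3\zeta d\rceil\le4\zeta d$. We may assume that:

- **(L3)** For every family of $t\le\zeta n_0$ buckets, at most $at$ coordinates lie in two or more of them.

Indeed, before splitting, each coordinate lies in two buckets of a given family with probability at most $t^2/(2n_0^2)$, independently of the other coordinates. The probability that some family of size $t$ fails is therefore at most

$$\Big(\frac{eDn_0}t\Big)^t\Big(\frac{t}{2\zeta n_0}\Big)^{at}\le\big(eD^{s+1}2^{-a}\big)^t\le10^{-t}.$$

So (L1) and (L3) hold together with positive probability. Splitting preserves (L3).

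*Signs.* Start with matrices $M_b^0$ whose entries are at most $\mu$ in absolute value. Let $M_b$ be $M_b^0$ conjugated by a diagonal matrix of independent random signs $\omega_{bj}$, $j\in b$. Given a row index $i(b)\in b$ and a real number $v_b$ for each bucket, set

$$\xi_j=\mu^{-1}\sum_{b\ni j}v_b\,\omega_{bj}\,(M_b^0)_{i(b),j}.$$

We claim that for some choice of the signs, all row indices and all $v$ with $\|v\|_s^s\le n$ satisfy

$$\|\xi\|_s\le C_s\,D^{1/2-1/s}(dn)^{1/s},\qquad C_s=5+\sqrt s .\tag{7}$$

Since $\xi$ is linear in $v$, we treat the large and the small entries of $v$ separately.

The entries with $|v_b|>D^2$ number at most $n/D^{2s}\le\zeta n_0$. For this part of $v$, let $\alpha_j\ge\alpha_j'$ be the two largest values of $|v_b|$ over $b\ni j$. Then $|\xi_j|\le\alpha_j+D\alpha'_j$ and $\sum_j\alpha_j^s\le dn$. Applying (L3) to each level set $\{b:|v_b|>\tau\}$ and integrating over $\tau$ gives $\sum_j(\alpha'_j)^s\le an\le4D^{-s}dn$. So this part contributes at most $3(dn)^{1/s}$ to $\|\xi\|_s$, whatever the signs.

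Round the remaining entries toward zero to multiples of $1/D$. This changes each $\xi_j$ by at most 1, at a cost of $N^{1/s}\le(dn)^{1/s}$. There are at most $(3D^3d)^n$ choices of row indices and rounded entries.

For a fixed choice, the variables $|\xi_j|^s$ are independent and lie in $[0,D^{3s}]$. By the Khintchine and Hölder inequalities,

$$\mathbb E\sum_j|\xi_j|^s\le\sum_j\Big(s\sum_{b\ni j}v_b^2\Big)^{s/2}\le s^{s/2}D^{s/2-1}dn .$$

By Hoeffding's inequality, the sum exceeds its mean by more than $N$ with probability at most $\exp(-2N/D^{6s})$. Since $N/n\ge d/(4D)$ and $d\ge D^{14s}$,

$$2N/D^{6s}\ge n\sqrt d/2>n\ln(3D^3d).$$

A union bound gives signs that work for all choices. The rounded part then contributes at most $(\sqrt s+1)D^{1/2-1/s}(dn)^{1/s}$, which proves (7).

*Conclusion.* Given $z$, let $i(b)$ be a row attaining $\|M_bz_b\|_\infty$. By duality there is $v$ with $\|v\|_s^s=n$ and

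$$n^{1/s}\Big(\sum_b\|M_bz_b\|_\infty^p\Big)^{1/p}=\mu\langle\xi,z\rangle .$$

By (7), the left side of (L2) is at most $C_s\,\mu D^{-1/2}d^{1/s}\|z\|_p$.

Take the polynomial matrices with $t=\lceil2s\rceil$ and a prime $\ell\in[\ell_0,2\ell_0]$, where $\ell_0=24tC_sq^2d^{1/s}D^{-1/2}$. Then $\ell\ge24tq^2d^{1/(2s)}$, so $\ell^{t+1}\ge d$ and $\mu=t/\ell\le1/(24q^2)$. The choice of $\ell_0$ gives (L2). The cost is at most $n\ell^2=O_p(n_0q^4d^{2/s})$, which is within the stated bound. ∎

*Proof of part 3:* We use the fully explicit lossless expanders of Capalbo, Reingold, Vadhan and Wigderson [3, Section 7]. In our notation, they give at most $kD_0$ buckets satisfying (L1), with $D\le D_0$, where

$$D_0=\exp\big(O(\log^3(q\log(N/k)))\big).$$

The construction takes time $\mathrm{poly}(N,D_0)$. Parallel edges are avoided by appending the edge label to the name of the bucket, which is absorbed in $D_0$.

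Split the buckets to size at most $d=\lceil N/k\rceil$, leaving at most $2kD_0$ of them. Use the polynomial matrices with $t=\lceil\log2d\rceil$ and a prime $\ell=\Theta(tq^2d^{1/s})$ large enough for (6). The cost is at most $2kD_0\ell^2$. ∎

### D. Analysis of the decoder

For $j=0,\dots,\lfloor\log k\rfloor$, let

$$k_j=\lfloor k/2^j\rfloor,\qquad q_j=\lceil40(j+1)^2/\varepsilon\rceil,$$

and take a $(k_j,q_j)$-layer. Let $X$ be the intersection of the subspaces of these layers. Let $\mathcal A$ run their rounds in order of increasing $j$.

By Lemma 3, $\mathcal A$ is $X$-equivariant. Round $j$ maps $k_j$-sparse vectors to $k_{j+1}$-sparse vectors, so $\mathcal A$ vanishes on $k$-sparse vectors. Moreover,

$$\mathrm{Lip}_p(\mathcal A)\le\prod_j(1+10/q_j)\le e^{\varepsilon/2}\le1+\varepsilon .$$

To bound the codimension, note that

$$k_j(N/k_j)^{2/s}\le2^{-j(2/p-1)}\,k(N/k)^{2/s},\qquad \log(N/k_j)\le(j+2)\log(N/k).$$

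As $p<2$, the geometric factor dominates every power of $j$, and also $\exp(O(\log^3(j+2)))$. Summing the costs in the three parts of Lemma 4 gives (a), (b) and (c) respectively.

Finally, take $p=1$ and fixed $\varepsilon$ in the explicit construction. Each $I+M_b$ is the Gram matrix of vectors with $\ell=\mathrm{polylog}(N)$ nonzero entries, so $F_b$ takes $|b|\,\mathrm{polylog}(N)$ operations. In every round $\sum_b|b|=ND=N^{1+o(1)}$, and there are $O(\log N)$ rounds. This completes the proof of Theorem 1. ∎

## III. Using our decoders for Tanner codes and compressed sensing

Recall the codes of [9]. An $(n,d,\lambda)$-expander is a $d$-regular graph on $n$ vertices whose nontrivial eigenvalues are at most $\lambda$ in absolute value. Let $G$ be its bipartite double cover, which has $N=nd$ edges. For a subspace $L\subseteq\mathbb R^d$, the code $T(G,L)\subseteq\mathbb R^N$ consists of the edge labelings whose restriction to the edges at each vertex lies in $L$.

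The distortion of a subspace $Y\subseteq\mathbb R^d$ is $\Delta(Y)=\max_{0\ne y\in Y}\sqrt d\,\|y\|_2/\|y\|_1$. By Kashin's theorem [11], for fixed $\eta>0$ a random subspace of codimension $\lfloor\eta d\rfloor$ has distortion $O_\eta(1)$ with high probability.

*Theorem 5:* For $0<\eta<1/2$ and $0<\varepsilon\le1$ there are constants $\beta,c_0,d_0>0$ with the following property. For every $d\ge d_0$ there is a subspace $L\subseteq\mathbb R^d$ with $\dim L\ge(1-\eta)d$ and $\Delta(L)\le c_0$ such that, for the double cover $G$ of any $(n,d,d^{0.9})$-expander, $T(G,L)$ has a $\lfloor\beta N\rfloor$-decoder with

$$\mathrm{Lip}_1\le(1+\varepsilon)\,n^{d^{-1/200}}.$$

This is $1+\varepsilon+o(1)$ once $d\ge(\log n)^{201}$, and in particular for the choice $d=n^\delta$ made in [9]. The bound in [9] is $n^{O(1/\log d)}$, for the weaker guarantee (1), but it applies to every $L$ of bounded distortion. Ours needs a special $L$.

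*Proof:* Let $L=L_0\cap L_1\cap L_2$, where each of the following subspaces has codimension at most $\eta d/3$.

- $L_0$ has bounded distortion, by Kashin's theorem.
- $L_1$ comes from Theorem 1(a). It corrects $\lfloor\alpha d\rfloor$ errors with constant $1+\varepsilon/3$, for a small $\alpha=\alpha(\eta,\varepsilon)>0$.
- $L_2$ also comes from Theorem 1(a). It corrects $\lfloor d^{0.95}\rfloor$ errors with constant $1+d^{-1/200}$. Its codimension is $O(d^{0.98}\log^2d)=o(d)$.

As in [9], [20], a *pass* applies a local decoder at all vertices on one side of $G$, and passes alternate sides. We make two passes with the decoder of $L_1$, followed by $\lceil\frac12\ln n\rceil\le\ln n$ passes with that of $L_2$. The neighborhoods in a pass are disjoint, so the Lipschitz bound follows by multiplying the local constants.

By equivariance it remains to show that a $\beta N$-sparse input is mapped to zero, where $\beta=\alpha^2/2$. After a pass that corrects up to $w$ errors per vertex, the error is confined to the edges at the vertices that saw more than $w$ errors. Let $S$ and $S'$ be these vertex sets for two consecutive passes, and let $w$ be the parameter of the second. The expander mixing lemma gives

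$$w|S'|\le d|S||S'|/n+d^{0.9}\sqrt{|S||S'|}.$$

Hence $|S'|\le(2d^{0.9}/w)^2|S|$ whenever $|S|\le wn/(2d)$.

The first pass leaves at most $\beta N/(\alpha d)=\alpha n/2$ such vertices. For large $d$, the second leaves at most $4\alpha^{-2}d^{-0.2}n\le d^{-0.05}n/2$. Each later pass multiplies their number by at most $4d^{-0.1}\le e^{-2}$, so none remain at the end. ∎

Equivariance also lets us decode from the syndrome alone.

*Corollary 6:* Let $X$ be as in Theorem 1, and let $A$ be an $m\times N$ matrix with kernel $X$. There is a map $\mathcal R:\mathbb R^m\to\mathbb R^N$ such that, for all $x,x'\in\mathbb R^N$,

$$\|x-\mathcal R(Ax)\|_p\le(1+\varepsilon)\|x-\sigma_k(x)\|_p,\qquad\|\mathcal R(Ax)-\mathcal R(Ax')\|_p\le(2+\varepsilon)\|x-x'\|_p .$$

*Proof:* The map $x\mapsto x-\mathcal A(x)$ is constant on cosets of $X$, so it can be written as $\mathcal R(Ax)$. The two bounds follow from (1) and (2). ∎

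For $p=1$, the first inequality alone requires $m=\Omega(k\log(N/k))$ [7].

## IV. Limits on Lipschitz decoding

*Theorem 7:* Let $X\subseteq\mathbb R^N$ be a nonzero subspace of codimension $m$ and rate $\rho=1-m/N$. Let $\mathcal A$ be any $k$-decoder for $X$, with $k\ge1$.

(a) If $1\le p\le2$ and $\mathcal A$ satisfies (1), then $m\ge k(N/k)^{2-2/p}/(K+1)^2$.

(b) If $\mathrm{Lip}_1(\mathcal A)\le K$, then $K+1\ge k/(\sqrt N\,\Delta(X^\perp))$.

(c) If $\mathrm{Lip}_1(\mathcal A)\le K$ and $\mathcal A$ takes all its values in $X$, then
$$K\ge\frac{\rho\sqrt N}{\Delta(X)}\qquad\text{and}\qquad K^3\ge\frac{\rho^2k\ln N}{8N}.$$

Part (a) is essentially known [4]. For a random $X$ of fixed rate, Kashin's theorem applies to $X^\perp$, so (b) gives $K=\Omega(\sqrt N)$ when $k=\Omega(N)$. This is why Theorem 5 cannot use a random local subspace in its passes.

*Proof of (a):* Let $Q$ be the orthogonal projection onto $X^\perp$. Let $e$ have random signs on a random $k$-set and zeros elsewhere. Then $\mathbb E\|Qe\|_2^2=km/N$, so fix $e$ with $\|Qe\|_2^2\le km/N$.

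Put $c=e-Qe\in X$. Then $\mathcal A(-Qe)=\mathcal A(c-e)=c$, and (1) with the zero codeword gives $\|c\|_p\le K\|Qe\|_p$. Hence

$$k^{1/p}\le(K+1)\|Qe\|_p\le(K+1)N^{1/p-1/2}\sqrt{km/N},$$

which rearranges to the claim. ∎

For (b) and (c) we linearize by Lindenstrauss's averaging argument [13]. Fix $S\subseteq[N]$ with $|S|=k$. The map $\mathcal A$ is linear on $V=X+\mathbb R^S$. Convolving it with a smooth compactly supported probability density gives a smooth $K$-Lipschitz map at bounded distance from $\mathcal A$.

Take a basis $v_1,\dots,v_r$ of $V$. Let $P_t$ be the average of the Jacobian of the smoothed map over $\{\sum a_iv_i:a\in[0,t]^r\}$. Integrating in $a_i$ shows that $P_tv_i=\mathcal A(v_i)+O(1/t)$. So a limit point $P$ as $t\to\infty$ satisfies

$$\|P\|_{1\to1}\le K,\qquad P=I\text{ on }X,\qquad P=0\text{ on }\mathbb R^S .$$

If $\mathcal A$ takes values in $X$, then so does $P$, and $P$ is a projection onto $X$.

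*Proof of (b):* The rows of $I-P$ lie in $X^\perp$. Each row indexed by $S$ has a diagonal entry 1, and hence $\ell_1$ norm at least $\sqrt N/\Delta(X^\perp)$. The absolute values of all entries of $I-P$ sum to at most $(K+1)N$. ∎

*Proof of (c):* Since $\operatorname{tr}P=\rho N$, some $i$ has $P_{ii}\ge\rho$. Then $K\ge\|Pe_i\|_1\ge\rho\sqrt N/\Delta(X)$.

For the second bound we adapt the classical use of 1-stable variables in the study of subspaces of $L_1$ (see [16]). Let $\theta$ be a random permutation of $(1,\frac12,\dots,\frac1N)$ with independent random signs. Put $H=\|\theta\|_1\ge\ln N$ and $x=P\theta\in X$. Then $\|x\|_1\le KH$ always, and

$$\mathbb E\|x\|_1\ge\mathbb E\sum_i\operatorname{sign}(\theta_i)x_i=\operatorname{tr}(P)\,H/N=\rho H .$$

Therefore $\mathbb E\|x\|_1^{1/2}\ge\rho\sqrt{H/K}$.

On the other hand, $\mathcal A(x-\sigma_k(x))=x$ and $\mathcal A(0)=0$. So

$$\|x\|_1\le K\|x-\sigma_k(x)\|_1\le\frac Kk\Big(\sum_j|x_j|^{1/2}\Big)^2 .\tag{8}$$

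Let $r_j=\sum_i|P_{ji}|$, so that $\sum_jr_j\le KN$. For $a\ge0$ we have $\mathbb E\min(1,a^2\theta_i^2)\le2a/N$. Chebyshev's inequality over the signs then gives

$$\Pr[|x_j|>\tau]\le\sum_i\mathbb E\min(1,P_{ji}^2\theta_i^2/\tau^2)\le\frac{2r_j}{N\tau}.$$

Integrating, $\mathbb E|x_j|^{1/2}\le2\sqrt{2r_j/N}$. By (8) and the Cauchy–Schwarz inequality, $\mathbb E\|x\|_1^{1/2}\le K\sqrt{8N/k}$. Comparing the two estimates of $\mathbb E\|x\|_1^{1/2}$ completes the proof. ∎

## References

[1] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss. Combining geometry and combinatorics: A unified approach to sparse signal recovery. arXiv:0804.4666, 2008.

[2] R. Berinde, P. Indyk, and M. Ružić. Practical near-optimal sparse recovery in the $\ell_1$ norm. In *Proc. 46th Allerton Conference*, 2008.

[3] M. Capalbo, O. Reingold, S. Vadhan, and A. Wigderson. Randomness conductors and constant-degree lossless expanders. In *Proc. 34th STOC*, pages 659–668, 2002.

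[4] A. Cohen, W. Dahmen, and R. DeVore. Compressed sensing and best $k$-term approximation. *J. Amer. Math. Soc.*, 22:211–231, 2009.

[5] A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk. Optimal stable nonlinear approximation. *Found. Comput. Math.*, 22:607–648, 2022.

[6] R. DeVore. Deterministic constructions of compressed sensing matrices. *J. Complexity*, 23:918–925, 2007.

[7] K. Do Ba, P. Indyk, E. Price, and D. P. Woodruff. Lower bounds for sparse recovery. In *Proc. 21st SODA*, 2010.

[8] A. C. Gilbert, Y. Li, E. Porat, and M. J. Strauss. For-all sparse recovery in near-optimal time. arXiv:1402.1726, 2014.

[9] V. Guruswami, J. R. Lee, and A. Wigderson. Expander codes over reals, Euclidean sections, and compressed sensing. In *Proc. 47th Allerton Conference*, 2009.

[10] P. Indyk and M. Ružić. Near-optimal sparse recovery in the $\ell_1$ norm. In *Proc. 49th FOCS*, pages 199–207, 2008.

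[11] B. S. Kashin. The widths of certain finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41:334–351, 1977.

[12] S. Kumabe and Y. Yoshida. Lipschitz continuous algorithms for graph problems. In *Proc. 64th FOCS*, 2023.

[13] J. Lindenstrauss. On nonlinear projections in Banach spaces. *Michigan Math. J.*, 11:263–287, 1964.

[14] J. Nelson, H. L. Nguyen, and D. P. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. *Linear Algebra Appl.*, 441:152–167, 2014.

[15] OpenAI. Metric Markov cotype two of $\ell_1$. Preprint, github.com/openai/math, 2026.

[16] H. P. Rosenthal. On subspaces of $L^p$. *Ann. of Math.*, 97:344–373, 1973.

[17] M. Sipser and D. A. Spielman. Expander codes. *IEEE Trans. Inform. Theory*, 42:1710–1722, 1996.

[18] R. M. Tanner. A recursive approach to low complexity codes. *IEEE Trans. Inform. Theory*, 27:533–547, 1981.

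[19] Y. Yoshida and Z. Zhang. Sensitivity lower bounds via locally testable codes. arXiv:2606.31657, 2026.

[20] G. Zémor. On expander codes. *IEEE Trans. Inform. Theory*, 47:835–837, 2001.
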